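# Short Sales of Correlated Assets in Log-Robust Portfolio Management: An Approximation Scheme with Optimal Exponent under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the one-period Log-robust model, a manager maximizes worst-case wealth while log-returns range over a budget uncertainty set. When correlated assets can be short-sold, finding the worst case is a nonconvex problem, for which Kawas and Thiele proposed heuristics. We give an approximation scheme that applies to every covariance matrix. Let $\Gamma$ be the budget of uncertainty, $p$ the limit on short sales, $s$ a bound on the scaled volatilities and $K$ a bound on the gross returns, and set $\lambda=pKs^2/\varepsilon$. A portfolio within an additive $\varepsilon$ of the optimum can be found in time $2^{O(\Gamma\min(\lambda,\sqrt\lambda))}$ times a polynomial in the input size and $(1+p)K/\varepsilon$. Under the Gap Exponential Time Hypothesis (Gap-ETH), this exponent is optimal up to a constant factor, provided that $s\le1$, that $\varepsilon/(pK)$ is below an absolute constant, and that the number of assets is large enough.

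We also give a single exponential cone program whose error is at most an explicit second-order term in the short positions. Unless P = NP, no polynomial-time algorithm reduces this error bound by a constant factor on all instances, even when $\Gamma$ equals the number of assets.

## 1 Introduction

A manager who buys one stock and short-sells another is usually betting on how the two move together. Correlation is therefore central to long-short investing. Short positions also carry a particular risk: the loss on a shorted stock grows exponentially in its log-return, so a hedge that is exact to first order can fail after a large move. A worst-case model should capture both effects.

The Log-robust model does so by placing the uncertainty on the log-returns. Its difficulty is computational. The wealth of a long-short portfolio is a difference of convex functions of the uncertainty, and correlation makes every term depend on every uncertain parameter. This paper asks how much time is needed to solve that model to a given accuracy, and what accuracy can be guaranteed in polynomial time.

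**Literature Review.** Bertsimas and Sim [7] introduced budget uncertainty sets, whose robust counterparts preserve linearity. Kawas and Thiele [22] applied them to log-returns and obtained a linear program for long-only portfolios. In [21] they allowed short sales, gave a reformulation for independent assets, and compared three heuristics for correlated assets. The heuristics discard or approximate part of the covariance matrix and carry no guarantee. Ghahtarani et al. [18] survey later variants of the model.

The general duality theory of robust counterparts requires the worst-case problem to be convex (Ben-Tal et al. [3]). Without that property, approximations are available (Hsiung et al. [20], Bertsimas et al. [6]). Hardness is known for robust geometric programs with polyhedral uncertainty (Chassein and Goerigk [12]) and for recognizing convex signomials (Zheng et al. [28]). These results do not determine the running time needed for a given accuracy in the model of [21].

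Our algorithm builds on the practice of gridding the nonconvex directions of a problem; see Vavasis [27], Bomze and de Klerk [8], and Brandão and Harrow [9]. The spectral net in Lemma 2.2 (ii) is a version of that standard idea. The square-root rate in Lemma 2.2 (i) is an explicit, enumerable counterpart of the entropy estimates for convex hulls of Ball and Pajor [2], and its proof uses randomized rounding in the manner of Maurey. The outer loop follows the online learning approach of Ben-Tal et al. [4]. Our first lower bound spreads the budget by a quadratic penalty, an idea that goes back to Motzkin and Straus [24]. The second uses label cover in the way that Arora et al. [1] and Briët et al. [10] do for quadratic problems. Those works concern a given objective. Here the manager chooses the objective through the portfolio, so the reductions must control all portfolios at once.

**Contributions.**

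(a) We give a deterministic additive approximation scheme for arbitrary correlation. Its running time is $2^{O(E)}$ times a polynomial in the input size and $(1+p)K/\varepsilon$, where
$$E=\Gamma\min\big(\lambda,\sqrt\lambda\big),\qquad \lambda=pKs^2/\varepsilon .$$
The exponent depends neither on the number of assets nor on the rank of the covariance matrix.

(b) We prove a matching lower bound under Gap-ETH, both for finding a portfolio and for estimating the optimal wealth. The reduction works for every combination of parameters with integer $\Gamma$, $s\le1$, $\varepsilon/(pK)$ below an absolute constant, and at least $29\max(\Gamma,E)$ assets. Together, (a) and (b) are our main result.

(c) We give one convex program with an explicit error bound. Unless P = NP, no polynomial-time algorithm improves this bound by a constant factor, even for box uncertainty and arbitrarily small volatilities.

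**Outline.** Section 2 treats arbitrary accuracy and Section 3 treats polynomial running time. Each section ends with its lower bound. Section 4 concludes, and the proofs are in Appendix A.

## 2 The Case of Arbitrary Accuracy

### 2.1 Problem Setup

The model is Problem (10) of Kawas and Thiele [21], with initial wealth one. Our notation is:

- $n\ge2$: the number of stocks,
- $k_i>0$: the nominal gross return of stock $i$,
- $A=c\sqrt T\,Q^{1/2}$: the loading matrix, where $Q$ is the covariance matrix, $T$ the horizon and $c$ the range parameter,
- $a_i'$: row $i$ of $A$, so that $\|a_i\|_2=c\sqrt T\sigma_i$ is the scaled volatility of stock $i$,
- $x_i$: the amount invested in stock $i$, with $x_i^-=\max(-x_i,0)$,
- $p>0$: the largest total amount that may be short-sold,
- $\Gamma>0$: the budget of uncertainty.

Every symmetric positive definite $A$ and every positive $k$ arise from some covariance matrix and some drifts. We take $A$, $k$, $p$ and $\Gamma$ as the rational input. The uncertainty set and the set of portfolios are
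$$U=\{y\in\mathbb R^n:\|y\|_\infty\le1,\ \|y\|_1\le\Gamma\},\qquad X=\Big\{x\in\mathbb R^n:\sum_ix_i=1,\ \sum_ix_i^-\le p\Big\}.$$
The manager solves
$$V=\max_{x\in X}W(x),\qquad W(x)=\min_{y\in U}F(x,y),\qquad F(x,y)=\sum_{i=1}^n x_ik_i\exp(a_i'y).\tag{1}$$
A portfolio $x\in X$ is *$\varepsilon$-optimal* if $W(x)\ge V-\varepsilon$.

Let $R_i=\max_{y\in U}a_i'y$. For integer $\Gamma$, this is the sum of the $\Gamma$ largest absolute entries of $a_i$. An instance comes with bounds
$$s\ge\max_i\|a_i\|_2,\qquad K\ge\max_i k_ie^{R_i}.$$
Thus $K$ bounds the gross return of every stock in every scenario. We set
$$\lambda=\frac{pKs^2}{\varepsilon},\qquad E=\Gamma\min\big(\lambda,\sqrt\lambda\big).\tag{2}$$

Convex programs are solved to an additive tolerance by the ellipsoid method [19]. We treat exponentials and spectral decompositions as exact. All tolerances below are additive, so polynomially many bits suffice after halving $\varepsilon$.

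### 2.2 The Partition Approach

Only short positions create nonconvexity. For $x\in X$, define
$$H(x)=K\sum_i x_i^-\,a_ia_i'.\tag{3}$$
Then $\nabla_y^2F(x,y)+H(x)\succeq0$ on $U$, and $\operatorname{tr}H(x)\le pKs^2$. This matrix may have full rank. Its trace is what we use.

Write $\|y\|_H^2=y'Hy$. A finite set $\mathcal N\subset\mathbb R^n$ is a *$\delta$-net* for $Y$ if every $y\in Y$ has some $v\in\mathcal N$ with $\frac12\|y-v\|_H^2\le\delta$. The net need not lie in $Y$.

**Lemma 2.1 (Worst Case by Convex Programming)** *Let $Y$ be compact and convex and let $H\succeq0$. Let $f$ be continuous, with $f+\frac12\|\cdot\|_H^2$ convex on $Y$. For each $v$ in a $\delta$-net, let $y^v\in Y$ solve the convex program*
$$\min_{y\in Y}\ f(y)+\tfrac12\|y-v\|_H^2\tag{4}$$
*to within $\delta$. Then $\min_vf(y^v)\le\min_Yf+2\delta$.*

**Lemma 2.2 (Two Nets)** *Let $H\succeq0$ have trace at most $\tau$, where $\tau>0$.*

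*(i) Suppose $\|y\|_1\le\Gamma$ on $Y$. Order the coordinates so that $H_{11}\ge\dots\ge H_{nn}$. The points*
$$v=\frac{\delta}{\tau\Gamma}\,(m_1,2m_2,\dots,nm_n),\qquad m\in\mathbb Z^n,\quad\sum_jj|m_j|\le\frac{2\tau\Gamma^2}{\delta},$$
*form a $\delta$-net with at most $\exp\big(\pi\Gamma\sqrt{2\tau/\delta}\big)$ elements.*

*(ii) Suppose $\|y\|_2\le r$ on $Y$, and let $J=\lceil r^2\tau/\delta\rceil$. Let $h_1\ge h_2\ge\cdots$ be the positive eigenvalues of $H$, with orthonormal eigenvectors $q_j$. The points*
$$v=\sum_{j\le\min(J,\operatorname{rank}H)}m_j\sqrt{\frac{\delta}{Jh_j}}\;q_j,\qquad m_j\in\mathbb Z,\quad\sum_j|m_j|\le J,$$
*form a $\delta$-net with at most $8^J$ elements.*

The vectors $m$ in part (i) are integer partitions with a sign attached to each part size, known as overpartitions [13]. Their number is exponential in the square root of the integer being partitioned, which explains the term $\sqrt\lambda$ in (2). Both nets can be listed in polynomial time per point. Both apply to $U$, since $\|y\|_2^2\le\|y\|_1\|y\|_\infty\le\Gamma$ there.

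Let $x^{ij}=(1+p)e_i-pe_j$, where the $e_i$ are the unit vectors.

**Algorithm 2.3** *Set $\delta=\varepsilon/4$, $\tau=pKs^2$, $D=(1+2p)K$ and $I=\lceil4D^2\ln n/\varepsilon^2\rceil$. For $t=1,\dots,I$:*

1. *Let $x^t$ be the average of the $n^2$ portfolios $x^{ij}$, with weights proportional to*
$$\exp\Big(\frac4D\sqrt{\frac{\ln n}{I}}\ \sum_{t'<t}F(x^{ij},y^{t'})\Big).$$
2. *Form the net of Lemma 2.2 with the smaller size bound, for $H=H(x^t)$ and $Y=U$.*
3. *Apply Lemma 2.1 to $f=F(x^t,\cdot)$, and let $y^t$ be the best scenario found.*

*Return $\hat x=\frac1I\sum_tx^t$ and $\hat V=\max_{i,j}\frac1I\sum_tF(x^{ij},y^t)$.*

**Theorem 2.4 (Approximation Scheme)**

*(i) For every covariance matrix, Algorithm 2.3 returns $\hat x\in X$ and $\hat V$ with*
$$\hat V-\varepsilon\le W(\hat x)\le V\le\hat V.$$
*It solves at most*
$$I\cdot\min\Big\{\exp\big(\pi\Gamma\sqrt{8\lambda}\big),\ 8^{\lceil4\Gamma\lambda\rceil}\Big\}\le 8I\cdot2^{13E}$$
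*convex programs in $n$ variables. Its running time is $2^{O(E)}$ times a polynomial in the input size and $(1+p)K/\varepsilon$.*

*(ii) Suppose $U$ is replaced by any compact convex subset of $\{\|y\|_2\le r\}$, with $K$ bounding the gross returns on that set. With the net of Lemma 2.2 (ii), the same guarantee is obtained from at most $I\cdot8^{\lceil4r^2\lambda\rceil}$ convex programs over that set.*

### 2.3 Lower Bounds

A 3-CNF formula is *$\gamma$-far* if every assignment violates at least a fraction $\gamma$ of its clauses. Gap-ETH (Dinur [15], Manurangsi and Raghavendra [23]) asserts the existence of $\gamma,c_0>0$ such that no algorithm distinguishes satisfiable formulas with $m$ clauses from $\gamma$-far ones in time $O(2^{c_0m})$.

The next theorem is unconditional. It shows that, throughout a wide range of parameters, a market can encode a formula with a number of clauses proportional to $E$.

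**Theorem 2.5 (Encoding a Formula in a Market)** *For every rational $\gamma\in(0,1]$ there is $c_1>0$ with the following property. Let $\Gamma$ and $n$ be positive integers, and let $p,K,s,\varepsilon$ be positive rationals, with*
$$s\le1,\qquad\varepsilon\le c_1pK,\qquad n\ge29\max(\Gamma,E).$$
*Let $\varphi$ be a 3-CNF formula with at most $c_1E$ clauses that is either satisfiable or $\gamma$-far. In time polynomial in $n$ and the encoding length of these data, one can construct an instance of Problem (1) with exactly these parameters such that:*

*(i) one coordinate of any $\varepsilon$-optimal portfolio, compared with a known threshold, reveals whether $\varphi$ is satisfiable;*

*(ii) so does any number within $\varepsilon$ of $V$.*

**Corollary 2.6 (Optimal Exponent)** *Assume Gap-ETH. There are absolute constants $c_1,c_2>0$ such that no algorithm finds an $\varepsilon$-optimal portfolio, or computes $V$ to within $\varepsilon$, in time $2^{c_2E}$ times a polynomial in the input size and $(1+p)K/\varepsilon$. This remains true on each of the following families.*

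*(i) The integer $\Gamma$ and the numbers $p$, $K$, $s\le1$ are fixed, and $\varepsilon\to0$. The optimal exponent is then $\Theta(\varepsilon^{-1/2})$.*

*(ii) The numbers $p$, $K$, $s\le1$ and $\varepsilon\le c_1pK$ are fixed, and $\Gamma=\sqrt n\to\infty$. The optimal exponent is then $\Theta(\sqrt n)$.*

*Assuming only P $\ne$ NP, no algorithm solves either task in time polynomial in the input size and $1/\varepsilon$, even for $\Gamma=1$ and fixed $p$, $K$, $s\le1$.*

**Remarks.**

- For fixed $p$, $K$, $s$ and $\varepsilon$, the scheme runs in polynomial time whenever $\Gamma=O(\log n)$.
- For linear constraints, the budget $\Gamma=\sqrt n$ and the set $\{\|y\|_\infty\le1,\ \|y\|_2\le1\}$ give the same standard bound on the probability of violation [5, 7]. The budget set is often preferred for its tractability. In the setting of Corollary 2.6 (ii) the comparison is reversed: the Euclidean set takes polynomial time by Theorem 2.4 (ii), while the budget set takes time $2^{\Omega(\sqrt n)}$ under Gap-ETH.
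- The hard markets have nearly singular covariance matrices. The lower bound does not exclude faster methods for special correlation structures.

## 3 The Case of Polynomial Running Time

### 3.1 The Secant Approach

When $E$ is large, the manager needs a method whose cost does not grow exponentially with the budget. We keep the long positions and the covariance matrix exact. For each short position, we replace the exponential by its secant over $[-R_i,R_i]$:
$$\psi_i(z)=\cosh R_i+\frac{\sinh R_i}{R_i}\,z.$$
Secants are classical in global optimization [16], and Kawas and Thiele [21] use a one-sided secant for independent assets. The point of this section is that the resulting guarantee cannot be improved.

With $x^L$ and $x^S$ denoting the amounts bought and short-sold, consider
$$\begin{aligned}V_{\rm sec}=\max\quad&\sum_i\Big(\chi_i-\chi_i\ln\frac{\chi_i}{k_ix_i^L}\Big)-\sum_ik_i\cosh(R_i)\,x_i^S-\eta\Gamma-\sum_j\xi_j\\ \text{s.t.}\quad&\eta+\xi_j\ge\Big|\sum_iA_{ij}\Big(\chi_i-k_i\frac{\sinh R_i}{R_i}x_i^S\Big)\Big|,\quad\forall j,\\ &\sum_i(x_i^L-x_i^S)=1,\qquad\sum_ix_i^S\le p,\\ &x^L,\ x^S,\ \chi,\ \xi,\ \eta\ge0.\end{aligned}\tag{5}$$
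The logarithmic term has its usual closed extension at zero. Problem (5) is a convex program with $n$ exponential cones, and it requires no enumeration of the stocks to be short-sold. Define
$$\Delta(x)=\tfrac12\sum_ix_i^-\,k_ie^{R_i}R_i^2.$$

**Theorem 3.1 (Secant Guarantee)** *Let $\hat x=x^L-x^S$ be obtained from an optimal solution of Problem (5). Then $\hat x\in X$ and*
$$W(\hat x)\ \ge\ V_{\rm sec}\ \ge\ W(x)-\Delta(x)\qquad\text{for every }x\in X.$$
*In particular, $V-V_{\rm sec}\le\frac12pK\max_iR_i^2$, and Problem (5) is exact whenever some optimal portfolio is long-only.*

### 3.2 Lower Bounds

A heuristic might try to beat Problem (5) by finding a better portfolio or by certifying a higher wealth. In the worst case it can do neither.

**Theorem 3.2 (Optimality of the Secant Guarantee)** *Fix rationals $p>0$, $s>0$ and $\kappa\in(0,1)$. There is $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm does either of the following on all instances with these values of $p$ and $s$, with $K=2$ and with $\Gamma=n$:*

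*(i) return a number $\hat V\le V$ such that $\hat V\ge W(x)-(1-\kappa)\Delta(x)-\varepsilon_0$ for all $x\in X$;*

*(ii) return a portfolio $\hat x\in X$ such that $W(\hat x)\ge W(x)-(1-\kappa)\Delta(x)-\varepsilon_0$ for all $x\in X$.*

For $\kappa=0$ and any $\varepsilon_0>0$, both tasks are accomplished in polynomial time by solving Problem (5) to within $\varepsilon_0$.

## 4 Conclusions

The Log-robust problem with short sales admits an additive approximation scheme for every covariance matrix. Its exponent is $\Gamma\min(\lambda,\sqrt\lambda)$, which is optimal up to a constant factor under Gap-ETH in the range of Theorem 2.5. In polynomial time, one exponential cone program gives an error bound whose constant cannot be improved on general instances unless P = NP.

These are worst-case results, and we have not tested either method on market data. The constants in the scheme are too large for direct enumeration at high accuracy. We also leave open the optimal exponent for purely ellipsoidal sets, for which we prove only an upper bound.

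## A Proofs

Symbols introduced within a proof are local to it.

### A.1 Proof of Lemma 2.1

The objective of (4) differs from $f+\frac12\|\cdot\|_H^2$ by an affine function, so it is convex. Let $y^*$ minimize $f$, and choose $v$ in the net with $\frac12\|y^*-v\|_H^2\le\delta$. Then
$$f(y^v)\le f(y^v)+\tfrac12\|y^v-v\|_H^2\le f(y^*)+\tfrac12\|y^*-v\|_H^2+\delta\le f(y^*)+2\delta.\qquad\square$$

### A.2 Proof of Lemma 2.2

(i) Let $h=\delta/(\tau\Gamma)$ and fix $y\in Y$. Round each $y_j$ independently to one of the two adjacent multiples of $jh$, so that the result $v_j$ has mean $y_j$. Then $\mathbb E|v_j|=|y_j|$ and $\operatorname{Var}v_j\le jh|y_j|$. The ordering gives $jH_{jj}\le\tau$. By independence,
$$\mathbb E\|v-y\|_H^2=\sum_jH_{jj}\operatorname{Var}v_j\le\tau h\Gamma=\delta,\qquad\mathbb E\|v\|_1\le\Gamma.$$
Some outcome therefore satisfies $\|v-y\|_H^2/\delta+\|v\|_1/\Gamma\le2$. For this outcome, $\frac12\|v-y\|_H^2\le\delta$. Writing $v_j=jhm_j$, we also have $\sum_jj|m_j|\le2\Gamma/h=M$, where $M=2\tau\Gamma^2/\delta$. So $v$ belongs to the net.

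For any $t>0$, the number of admissible vectors $m$ is at most
$$e^{tM}\prod_{j\ge1}\frac{1+e^{-tj}}{1-e^{-tj}}.$$
The logarithm of the product equals
$$\sum_{l\text{ odd}}\frac{2}{l(e^{tl}-1)}\le\frac2t\sum_{l\text{ odd}}\frac1{l^2}=\frac{\pi^2}{4t}.$$
Taking $t=\pi/(2\sqrt M)$ gives the bound $\exp(\pi\sqrt M)$.

(ii) Fix $y\in Y$ and let $t_j=\sqrt{h_j}\,q_j'y$. By Cauchy–Schwarz, $\sum_j|t_j|\le r\sqrt\tau$. For $j\le J$, obtain $m_j$ by rounding $t_j\sqrt{J/\delta}$ toward zero. Then $\sum_j|m_j|\le r\sqrt{\tau J/\delta}\le J$.

The first $J$ directions contribute at most $J\cdot\delta/J=\delta$ to $\|y-v\|_H^2$. The remaining directions contribute at most $r^2\tau/(J+1)\le\delta$, since $h_j\le\tau/j$. The number of vectors $m$ is at most $2^J\binom{2J}{J}\le8^J$. $\square$

### A.3 Proof of Theorem 2.4

The set $X$ is the convex hull of the $x^{ij}$. Indeed, each $x^{ij}$ lies in the convex set $X$. Conversely, let $x\in X$ have total short amount $p'\le p$. Adding $(p-p')e_1$ to its positive and negative parts writes it as $(1+p)u-pv$, with $u$ and $v$ probability vectors. Hence $x=\sum_{i,j}u_iv_jx^{ij}$. It follows that
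$$\hat V=\max_{x\in X}\frac1I\sum_tF(x,y^t)\ge V.$$

On the uncertainty set, $k_i\exp(a_i'y)\le K$. Therefore
$$\nabla_y^2F(x,y)+H(x)=\sum_i\big(x_ik_ie^{a_i'y}+Kx_i^-\big)a_ia_i'\succeq0,$$
and $\operatorname{tr}H(x)\le pKs^2$. Lemmas 2.1 and 2.2 give $F(x^t,y^t)\le W(x^t)+\varepsilon/2$.

The payoffs $F(x^{ij},y)$ lie in $[-pK,(1+p)K]$, an interval of length $D$. With $n^2$ experts and such payoffs, the exponential weights of Step 1 have average regret at most $D\sqrt{\ln(n^2)/(2I)}$ against every payoff sequence [11, Theorem 2.2]. This is at most $\varepsilon/2$. Since $W$ is concave,
$$\hat V\le\frac1I\sum_tF(x^t,y^t)+\frac\varepsilon2\le\frac1I\sum_tW(x^t)+\varepsilon\le W(\hat x)+\varepsilon.$$
The counts follow from Lemma 2.2 with $\tau/\delta=4\lambda$, and with $r^2=\Gamma$ in part (i). $\square$

### A.4 Proof of Theorem 2.5

We build a market in which a satisfying assignment yields a distribution of scenarios under which all stocks but one have expected gross return one. If the formula is $\gamma$-far, an explicit portfolio earns more than this distribution would allow.

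**Step 1: Parameters.** Multiplying all $k_i$, $K$ and $\varepsilon$ by a common factor changes neither $\lambda$ nor the $\varepsilon$-optimal portfolios. We may therefore assume $K=2$. Set
$$g=\frac{\gamma}{15552},\qquad C=\lceil2^{15}/g^2\rceil,\qquad c_1=(8C)^{-2}.$$
By repeating the whole list of clauses, we may assume that $\varphi$ has $N/6$ clauses, where $E/(2C)\le N\le E/C$. Each clause has exactly three literals, with repetition allowed. Define
$$q=\big\lceil\sqrt{\Gamma/N}\big\rceil,\qquad b=q^2,\qquad\alpha=\frac{s}{8q},\qquad\theta=\frac{\alpha\Gamma}{2N},\qquad G=g\theta^2.$$
We claim that
$$sq\le1,\qquad\theta\le\tfrac1{16},\qquad\varepsilon\le\frac{pgG}{16}.\tag{6}$$

If $q=1$, the first inequality is clear. Otherwise $q^2\le4\Gamma/N$, and
$$(sq)^2\le8Cs^2\max\big(\lambda^{-1},\lambda^{-1/2}\big)\le8C\sqrt{\varepsilon/(pK)}\le1.$$
The second inequality follows from $\Gamma/N\le b$, which gives $\theta\le\alpha b/2=sq/16$.

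For the third, $\Gamma/N\ge C/\min(\lambda,\sqrt\lambda)$, so both $\Gamma/N$ and $(\Gamma/N)^2$ are at least $C/\lambda$. Using $q^2\le4\max(1,\Gamma/N)$, we obtain
$$\theta^2\ge2^{-10}s^2\min\Big(\frac\Gamma N,\frac{\Gamma^2}{N^2}\Big)\ge\frac{2^{-10}s^2C}{\lambda}\ge\frac{16\,\varepsilon}{pg^2}.$$

**Step 2: A linear system.** Give each clause six slots: three literal slots, two slack slots and one reference slot. There are $N$ slots in all. The literal slots of each variable form a class, and all reference slots form one further class.

Define an $N\times N$ matrix $B$ by specifying the entries of $6B\zeta$, for $\zeta\in\mathbb R^N$.

- At a literal or reference slot $j$, the entry is $\zeta_j$ minus the mean of $\zeta$ over the class of $j$.
- At the first slack slot of a clause, the entry is $\pm\zeta_1\pm\zeta_2\pm\zeta_3+\zeta_4+\zeta_5-\zeta_6$. Here the indices number the slots of that clause in the order above, and a literal has a minus sign when it is negated.
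- At the second slack slot, the entry is zero.

Every row and every column of $B$ has absolute sum at most one, so $\|B\|_2\le1$.

Suppose $\varphi$ is satisfiable. Put $+1$ in the reference slots, and put the value of each variable in its slots, with $+1$ meaning true. The signed sum of the literals of a clause is $-1$, $1$ or $3$, and the slacks can be chosen in $\{\pm1\}$ to make the clause entry zero. So $B\zeta=0$ for some $\zeta\in\{\pm1\}^N$.

Suppose $\varphi$ is $\gamma$-far, and let $\zeta\in\{\pm1\}^N$. Replacing $\zeta$ by $-\zeta$ if necessary, assume the reference class has nonnegative mean. Assign to each class the sign of its mean, with $+1$ in case of a tie, and consider a clause violated by this assignment. If one of its literal or reference slots disagrees with the sign of its class, the entry of $6B\zeta$ at that slot has absolute value at least $1$. Otherwise its clause entry is at most $-3+2-1=-2$. There are at least $\gamma N/6$ violated clauses, and they use distinct rows. Hence
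$$\|B\zeta\|_2^2\ge\frac{\gamma N}{216}\qquad\text{for all }\zeta\in\{\pm1\}^N.\tag{7}$$

**Step 3: An ideal market.** For $u\in\mathbb R^{2N}$, with coordinates $u_{j,+}$ and $u_{j,-}$, write
$$w_j=\frac{u_{j,+}+u_{j,-}}2,\qquad d_j=\frac{u_{j,+}-u_{j,-}}2.$$
Consider the following $7N$ linear forms in $u$, each with a nominal return.

| Type | Forms, $j=1,\dots,N$ | Nominal return |
|---|---|---|
| factor | $u_{j,+}$ and $u_{j,-}$ | $2/(1+e^{2\theta})$ |
| level | $-w_j$ | $e^\theta$ |
| spread | $d_j/2$ and $-d_j/2$ | $1/\cosh(\theta/2)$ |
| test | $(Bd)_j$ and $-(Bd)_j$ | $1$ |

Create $b$ stocks for each form. Add a *cash* stock, indexed by $0$, with the zero form and nominal return $1-G/2$. This uses $7Nb+1\le29\max(\Gamma,E)$ stocks. Complete the list to $n$ stocks with zero forms and nominal return $1$.

Let $M$ be the $n\times2N$ matrix of these forms. Its absolute row sums are at most $1$. Its absolute column sums are at most $b(1+\frac12+\frac12+1)=3b$. The ideal market has loading matrix $A^\circ=\alpha MM'$, and we mark its quantities with a circle.

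In scenario $y\in U$, the log-return of each stock is its form evaluated at $u=\alpha M'y$. By the row and column bounds,
$$\|u\|_1\le\alpha\Gamma=2N\theta,\qquad\|u\|_\infty\le3\alpha b\le\tfrac38.\tag{8}$$
The rows of $A^\circ$ have Euclidean norm at most $\alpha\|M\|_2\le\alpha\sqrt{3b}<s/2$. All gross returns are at most $e^{1/16+3/8}<1.6$.

For $\zeta\in\{\pm1\}^N$, let $y^\zeta$ equal $\Gamma/(Nb)$ on each stock with form $u_{j,\zeta_j}$, $j=1,\dots,N$, and zero elsewhere. Then $y^\zeta\in U$. It gives $u_{j,\zeta_j}=2\theta$ and $u_{j,-\zeta_j}=0$, hence $w_j=\theta$ and $d_j=\theta\zeta_j$.

**Step 4: The satisfiable case.** Choose $\zeta\in\{\pm1\}^N$ with $B\zeta=0$. If $y^\zeta$ and $y^{-\zeta}$ each have probability one half, every stock except cash has expected gross return exactly one. Therefore
$$W^\circ(x)\le1+\frac G2x_0^-\qquad\text{for all }x\in X.\tag{9}$$
Now short-sell $p$ of cash and spread $1+p$ equally over the level stocks. By (8), the mean of the $w_j$ is at most $\theta$, so the mean of $e^{\theta-w_j}$ is at least one. This portfolio guarantees $1+pG/2$. Thus $V^\circ=1+pG/2$.

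**Step 5: The $\gamma$-far case.** Let $x^*$ spread $(1+p)/2$ equally over the level stocks, $(1+p)/2$ equally over the test stocks, and $-p$ equally over the spread stocks. Then
$$F^\circ(x^*,y)=\frac1N\sum_j\Big[\frac{1+p}2e^{\theta-w_j}+\frac{1+p}2\cosh\big((Bd)_j\big)-p\,\frac{\cosh(d_j/2)}{\cosh(\theta/2)}\Big].$$
Put $\ell_j=\max(|w_j|,|d_j|)=(|u_{j,+}|+|u_{j,-}|)/2$. By (8), each $\ell_j$ lies in $[0,3/8]$ and their mean is at most $\theta$. We use three elementary bounds:
$$e^{-w_j}\ge e^{-\ell_j},\qquad\cosh z\ge1+\frac{z^2}2,\qquad\cosh\frac{\ell_j}2-\cosh\frac{d_j}2\ge\frac{\ell_j^2-d_j^2}8\ge\frac{(\ell_j-|d_j|)^2}8.$$
They show that the $j$-th bracket is at least
$$\frac{1+p}2+h(\ell_j)+\frac p{24}\Big[(Bd)_j^2+(\ell_j-|d_j|)^2\Big],$$
where
$$h(z)=\frac{1+p}2e^{\theta-z}-p\,\frac{\cosh(z/2)}{\cosh(\theta/2)}.$$
On $[0,3/8]$ the function $h$ is decreasing, and
$$h''\ge p\Big(\tfrac12e^{-3/8}-\tfrac14\cosh\tfrac3{16}\Big)\ge\frac p{12}.$$
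Expand $h$ around $\theta$. The mean of the linear terms $h'(\theta)(\ell_j-\theta)$ is nonnegative, and $(1+p)/2+h(\theta)=1$. Hence
$$F^\circ(x^*,y)\ge1+\frac p{24N}\Big[\|Bd\|_2^2+\big\|\ell-|d|\big\|_2^2+\|\ell-\theta\mathbf 1\|_2^2\Big].\tag{10}$$

Let $\zeta_j$ be the sign of $d_j$, with $+1$ at zero. Since $\|B\|_2\le1$,
$$\theta\|B\zeta\|_2\le\|Bd\|_2+\|d-\theta\zeta\|_2\le\|Bd\|_2+\big\|\ell-|d|\big\|_2+\|\ell-\theta\mathbf 1\|_2.$$
By (7) and Cauchy–Schwarz, the bracket in (10) is at least $\theta^2\gamma N/648$. As $24\cdot648=15552$, we conclude that
$$V^\circ\ge W^\circ(x^*)\ge1+pG.\tag{11}$$

We also need an upper bound for arbitrary portfolios. Let $\bar y$ equal $\Gamma/(2Nb)$ on all factor stocks and zero elsewhere. Then $\bar y\in U$, and it gives $u_{j,\pm}=\theta$. The factor stocks return $1/\cosh\theta$, the spread stocks return $1/\cosh(\theta/2)$, and all other stocks except cash return $1$. All these numbers lie in $[1-\theta^2/2,1]$. Therefore
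$$W^\circ(x)\le1+\frac{pG}2+\frac{\theta^2}2(p-x_0^-)\qquad\text{for all }x\in X.\tag{12}$$

**Step 6: The actual market.** Take $A=A^\circ+\delta\,\mathrm{Id}$ with rational $0<\delta\le s/2$, and round the nominal returns to positive rationals. With polynomially many bits, we can ensure that every gross return changes by at most $\min\big(\frac14,\varepsilon/(1+2p)\big)$ in every scenario. Now $A$ is symmetric positive definite, and the bounds $s$ and $K=2$ hold. Since $\|x\|_1\le1+2p$, we have $|W-W^\circ|\le\varepsilon$ on $X$.

A number within $\varepsilon$ of $V$ is within $2\varepsilon$ of $V^\circ$. The two cases differ in $V^\circ$ by at least $pG/2$, which exceeds $4\varepsilon$ by (6). This proves (ii).

An $\varepsilon$-optimal portfolio satisfies $W^\circ(x)\ge V^\circ-3\varepsilon$. In the satisfiable case, Step 4 and (6) give
$$p-x_0^-\le\frac{6\varepsilon}G<\frac{pg}2.$$
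In the $\gamma$-far case, (11), (12) and (6) give
$$p-x_0^-\ge\frac{pG-6\varepsilon}{\theta^2}>\frac{pg}2.$$
This proves (i). $\square$

### A.5 Proof of Corollary 2.6

Take $\gamma$ and $c_0$ from Gap-ETH, with $\gamma$ rational, and take $c_1$ from Theorem 2.5. Consider a formula with $m$ clauses, where $m$ is large.

In family (i), choose $\varepsilon$ so that $m\le c_1E\le2m$, and let $n=\lceil29\max(\Gamma,E)\rceil$. In family (ii), choose $\Gamma$ so that $m\le c_1E\le2m$, and let $n=\Gamma^2$. In both cases the hypotheses of Theorem 2.5 hold, and the input size and $1/\varepsilon$ are polynomial in $m$.

An algorithm as in the statement would decide the gap problem in time $2^{2c_2m/c_1}\operatorname{poly}(m)$. This contradicts Gap-ETH when $c_2<c_0c_1/2$. The matching upper bounds are given by Theorem 2.4.

By the PCP theorem [14], distinguishing satisfiable from $\gamma$-far formulas is NP-hard for some $\gamma>0$. The reduction for family (i) with $\Gamma=1$ then proves the last assertion. $\square$

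### A.6 Proof of Theorem 3.1

Convexity and the error bound for linear interpolation give
$$e^z\le\psi_i(z)\le e^z+\tfrac12e^{R_i}R_i^2\qquad\text{for }|z|\le R_i.$$
Since $U$ is symmetric, $|a_i'y|\le R_i$ on $U$. For $x^L,x^S\ge0$, define
$$\Phi(x^L,x^S)=\min_{y\in U}\sum_ik_i\Big(x_i^Le^{a_i'y}-x_i^S\psi_i(a_i'y)\Big).$$
Then $\Phi(x^L,x^S)\le W(x^L-x^S)$. When $x^L$ and $x^S$ are the positive and negative parts of $x$, we also have $\Phi(x^L,x^S)\ge W(x)-\Delta(x)$. It remains to show that Problem (5) maximizes $\Phi$.

For $a\ge0$,
$$ae^z=\max_{\chi\ge0}\big[\chi z+\chi-\chi\ln(\chi/a)\big].$$
Apply this with $a=k_ix_i^L$ and $z=a_i'y$. The resulting expression is linear in $y$ and concave in $\chi$, and $U$ is compact and convex. The minimax theorem therefore lets us exchange the minimum and the maximum. Finally, linear programming duality gives, for any vector $f$,
$$\min_{y\in U}f'y=\max\Big\{-\eta\Gamma-\sum_j\xi_j:\ \eta+\xi_j\ge|f_j|\ \ \forall j,\quad\eta,\xi\ge0\Big\}.$$
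Taking $f_j=\sum_iA_{ij}\big(\chi_i-k_ix_i^S\sinh(R_i)/R_i\big)$ yields Problem (5). Feasibility of $\hat x$ follows from $\hat x_i^-\le x_i^S$. $\square$

### A.7 Proof of Theorem 3.2

We use the following form of label cover, which follows from the PCP theorem and parallel repetition [14, 17, 26]. For every $\nu>0$ there are integers $L$ and $D$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $\mathcal V_1$ and $\mathcal V_2$ and degrees between $1$ and $D$. Each edge $e=(v,u)$, with $v\in\mathcal V_1$ and $u\in\mathcal V_2$, carries a map $\pi_e:[L]\to[L]$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $v$ to that of $u$. One must distinguish *yes* instances, where some labeling satisfies all edges, from *no* instances, where every labeling satisfies at most a fraction $\nu$ of them.

Fix a rational $\nu>0$ so small that
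$$1-12\nu-(1-\kappa)e^{4\nu}\ge\kappa/2.\tag{13}$$
All constants below depend only on $p$, $s$ and $\kappa$.

**Step 1: A quadratic inequality.** Let $f$ have a coordinate $f_v(\omega)$ for each vertex $v$, on either side, and each $\omega\in\{\pm1\}^L$. Write $\hat f_v(l)=\mathbb E_\omega[f_v(\omega)\omega_l]$. The *test forms* are
$$r_v(\omega)=f_v(\omega)-\sum_l\hat f_v(l)\omega_l,\qquad c_e(l')=\hat f_u(l')-\sum_{l:\,\pi_e(l)=l'}\hat f_v(l),$$
over all vertices, all $\omega$, all edges $e=(v,u)$ and all labels $l'$. Let $P(f)$ be the mean of their squares. Let $S(f)$ be the mean of $f_u(\omega)^2$ over $u\in\mathcal V_2$ and $\omega$.

In a yes instance, setting $f_v^*(\omega)=\omega_{\text{label}(v)}$ gives a vector with entries $\pm1$ on which all test forms vanish. We claim that in a no instance, for some constant $C_1>0$,
$$S(f)\le5\nu+C_1P(f)\qquad\text{whenever }\|f\|_\infty\le2.\tag{14}$$

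Let $\varrho_v=\max_\omega|r_v(\omega)|$. Then
$$\sum_l|\hat f_v(l)|=\max_\omega\sum_l\hat f_v(l)\omega_l\le2+\varrho_v.$$
So we can write $|\hat f_v|=2\mu_v+\mu_v'$, where $\mu_v\ge0$ has total mass at most $1$ and $\mu_v'\ge0$ has total mass at most $\varrho_v$. For an edge $e=(v,u)$, using $|f|\le2$ and $|\hat f|\le2$,
$$\begin{aligned}\mathbb E_\omega f_u(\omega)^2&=\mathbb E_\omega[f_ur_u]+\sum_{l'}\hat f_u(l')c_e(l')+\sum_l\hat f_u(\pi_e(l))\hat f_v(l)\\&\le4\sum_l\mu_u(\pi_e(l))\mu_v(l)+2\sum_{l'}|c_e(l')|+4\varrho_u+2\varrho_v.\end{aligned}$$

Average over the edges. By regularity, the left side becomes $S(f)$. Drawing labels independently from the $\mu_v$, with any missing mass placed arbitrarily, shows that the first term averages to at most $4\nu$.

For the other terms, use $\varrho_v\le\sum_\omega|r_v(\omega)|$. Each test form then has total coefficient at most $4D$ in the sum over edges, and the number of test forms is at most $2^{L+1}+L$ times the number of edges. So these terms average to at most
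$$C_2\sqrt{P(f)}\le\nu+\frac{C_2^2}{4\nu}P(f)$$
for a constant $C_2$. This proves (14).

**Step 2: The market.** Let $M$ have three kinds of rows:

- a *factor* row for each coordinate $f_v(\omega)$,
- two *test* rows, equal to $\pm\beta_1$ times each test form,
- two *target* rows $\pm\beta_2f_u(\omega)$ for each $u\in\mathcal V_2$ and each $\omega$.

The test forms have bounded absolute row and column sums. We can therefore choose positive rational constants $\beta_1$ and $\beta_2$ such that $C_1\beta_2^2\le\beta_1^2/2$, the absolute row sums of $M$ are at most $1$, and its absolute column sums are at most $1+\nu$.

Let $\alpha=\min(s/2,\nu)$, $t=\alpha\beta_2$ and $A^\circ=\alpha MM'$. The nominal returns are $1/\cosh\alpha$ for factor stocks, $1$ for test stocks, and $1/\cosh t$ for target stocks. Take $\Gamma=n$.

In scenario $y$, the log-returns are $\alpha Mf$, where $f=M'y$ satisfies $\|f\|_\infty\le1+\nu$. The rows of $A^\circ$ have norm at most $\alpha\sqrt2<s$. Gross returns are at most $e^{2\nu}<2$, since $\nu<1/12$ by (13).

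In a yes instance, let $y$ equal $\pm f^*$ on the factor stocks, with a uniformly random sign, and zero elsewhere. Every stock has expected gross return one, so $V^\circ\le1$.

In a no instance, let $x^*$ spread $1+p$ equally over the test stocks and $-p$ equally over the target stocks. We use (14), the bound $\cosh z\le1+z^2$ for $|z|\le1$, and the bound $1/\cosh t\le1-t^2/2+t^4/4$. Since $t\le\nu$, they give
$$\begin{aligned}F^\circ(x^*,y)&\ge1+p+\tfrac12p\alpha^2\beta_1^2P(f)-\frac p{\cosh t}-pt^2\big(5\nu+C_1P(f)\big)\\&\ge1+\tfrac12pt^2(1-12\nu).\end{aligned}$$
Target stocks have $R_i\le(1+\nu)t$, so $\Delta^\circ(x^*)\le\frac12pt^2e^{4\nu}$. Set $\varepsilon_0=\kappa pt^2/32$. By (13),
$$W^\circ(x^*)-(1-\kappa)\Delta^\circ(x^*)\ge1+8\varepsilon_0.\tag{15}$$

As in Appendix A.4, add a small multiple of the identity to $A^\circ$ and round the nominal returns. This can be done so that the bounds $s$ and $K=2$ still hold, and $W$ and $\Delta$ each change by at most $\varepsilon_0$ on $X$.

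An algorithm for task (i) then returns at most $1+\varepsilon_0$ on yes instances and at least $1+5\varepsilon_0$ on no instances. This proves (i).

**Step 3: Portfolios.** Suppose an algorithm performs task (ii). Fix an integer $J\ge2$ with $J>4/(\kappa\beta_2^2)$. Given $J$ label cover instances, combine their markets block-diagonally, again with $\Gamma=n$. Run the algorithm, and *select* a block in which $\hat x$ short-sells the least. The amount short-sold in that block is at most $p/J$.

We claim that if block $j$ is a no instance and all the others are yes instances, then block $j$ is not selected. By (15), $W^\circ(\hat x)\ge1+4\varepsilon_0$. Now use the random scenarios of Step 2 in the yes blocks, and $y=0$ in block $j$. Gross returns in block $j$ then lie in $[1-\alpha^2/2,1]$, so
$$W^\circ(\hat x)\le1+\frac{\alpha^2}2\sum_{i\in\text{block }j}\hat x_i^-.$$
The amount short-sold in block $j$ is therefore at least $8\varepsilon_0/\alpha^2=\kappa p\beta_2^2/4>p/J$. This proves the claim.

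This selection rule decides satisfiability by a pruning argument, of the kind used for membership comparable sets [25]. Given a formula $\varphi$, maintain a list of partial assignments such that, if $\varphi$ is satisfiable, some member extends to a satisfying assignment. Start with the empty assignment. At each stage, extend every member in both ways by the next variable.

While the list has at least $J$ members, choose $J$ of them. For each $j$, reduce the following NP statement to label cover: "some chosen member other than the $j$-th extends to a satisfying assignment." Apply the selection rule to these $J$ instances, and delete the member with the selected index.

If member $j$ is the only extendable one among those chosen, then statement $j$ is the only false statement, so member $j$ is not deleted. The invariant is therefore preserved. The list never has more than $2J$ members. Once all variables are assigned, we check the members directly. The whole procedure takes polynomial time, so P = NP. $\square$
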